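# Two-Layer Selective Induction Heads: How Many Heads Does Bayesian Lag Selection Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A selective induction head infers which lag generated an interleaved Markov chain and copies the token at that lag. D'Angelo, Croce and Flammarion built one with three attention layers and a surrogate for the likelihood, and reported that trained two-layer models fail. We show that, in the same architecture, two layers compute the Bayesian posterior itself, to any accuracy and for any set of $K$ lags. We then determine the worst-case cost. If $r$ is the rank of the doubly centered log-transition matrix, a distant window of $K\ge5$ contiguous lags requires exactly $r(K-1)$ first-layer heads. The lower bound allows exponentially large weights, and $K-1$ heads remain necessary for arbitrary real weights. This linear cost comes from the most recent transitions alone. If as many of them as the largest lag are ignored, $O(rK^{0.96})$ heads suffice for every lag set.

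## 1 Introduction

Induction heads copy a past token according to a fixed rule (Olsson et al., 2022). D'Angelo et al. (2025) asked how a transformer chooses among several rules. In their task, each token depends on the token $k$ steps earlier, and the lag $k$ must be inferred from the context. Their circuit scores individual transitions in one layer, adds up the scores in a second, and copies in a third. It uses $K$ second-layer heads for $K$ contiguous lags, and its weights on the lags differ from the posterior. We study how far the depth, the estimator and the number of heads can be improved together.

**Two layers compute the posterior.** The log-likelihood of a lag is bilinear in the sequence and a shifted copy of it. An attention score is also bilinear. If the first layer stores the sequence in the query and in the keys, one second-layer head can score, sum and select at once (Proposition 1).

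**The exact number of heads.** This construction spends $r$ heads on every lag but one. Our main result is that, for contiguous lags far from the current token, no head can be saved (Proposition 2). The bound holds although every embedding has more coordinates than the context has tokens.

**Where the cost comes from.** A key cannot see the tokens that follow it, and the lower bound exploits this. When those tokens are few, or are ignored, lags can share heads (Proposition 4).

The table lists the resulting head counts for a fixed transition matrix and weights polynomial in the largest lag $\hat k$.

| Lags | Evidence used | Necessary | Sufficient |
|---|---|---|---|
| contiguous, $K\ge5$, $\hat k\ge CK^3\log\hat k$ | all | $r(K-1)$ | $r(K-1)$ |
| $\{1,\dots,K\}$ | all | $\Omega(\sqrt{K/\log K})$ | $O(rK^{0.96})$ |
| arbitrary | all | – | $rK+1$ |
| arbitrary | all but the last $\hat k$ transitions | – | $O(rK^{0.96})$ |

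## 2 Related Work

The task, and the idea of storing attention weights in one-hot positional coordinates, come from D'Angelo et al. (2025). With relative positional encodings, D'Angelo and Flammarion (2026) compute the same surrogate score using three layers and one head per layer.

The closest two-layer result is by Wei et al. (2026). They implement Bayesian model averaging with relative positional embeddings in a different task, where a random parent structure is inferred from in-context examples. We know of no published lower bound on the number of heads for either task. For a fixed causal structure, see Nichani et al. (2024), Rajaraman et al. (2024) and Ekbote et al. (2025).

Communication lower bounds for transformers (Sanford et al., 2024; Chen et al., 2024) constrain the product of heads, dimension and precision. They do not constrain the heads once the dimension exceeds the context length, as it does here.

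Our hard inputs are arranged as in the square-root lower bound for the Sum-Index communication problem (Pudlák et al., 1997; Babai et al., 2003). Our head-sharing construction takes a linear protocol for that problem as a subroutine. See Ambainis (1996) and Sun (2003) for protocols, and Kosowski et al. (2019) for an overview.

## 3 Two-Layer Disentangled Transformers

We use the disentangled transformer (Friedman et al., 2023) as specified by D'Angelo et al. (2025). An input $s\in\mathcal S^T$ is encoded as $h^{(0)}_j=[e_{s_j},e_j]$. Each of the $H\ge1$ first-layer heads has a matrix $A^{(h)}$ and computes
$$
\mathcal A^{(h)}_{jm}=\frac{\exp(h_j^{(0)\top}A^{(h)}h^{(0)}_m)}{\sum_{m'\le j}\exp(h_j^{(0)\top}A^{(h)}h^{(0)}_{m'})}\quad(m\le j),\qquad
\hat h_j^{(h)}=\sum_{m\le j}\mathcal A^{(h)}_{jm}h^{(0)}_m .
$$
The outputs are concatenated into $h^{(1)}_j=[h_j^{(0)},\hat h_j^{(1)},\dots,\hat h_j^{(H)}]$.

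The second layer has one head, the *selector*, with matrix $M$. At the last position its scores are $z_j=h_T^{(1)\top}Mh_j^{(1)}$ and its attention is $\mathcal A^{\rm sel}=\operatorname{Softmax}(z)$. A linear output layer follows. The model has *weights at most $W$*, where $W\ge2$, if all entries of $M$ and of the $A^{(h)}$ lie in $[-W,W]$.

Two consequences of the encoding will be used. A first-layer score is an arbitrary sum of functions of $(s_j,s_m)$, $(j,m)$, $(j,s_m)$ and $(s_j,m)$. Also, the positional block of $\hat h_j^{(h)}$ is the attention row $\mathcal A_j^{(h)}\in\mathbb R^T$.

## 4 Interleaved Markov Chains and Bayesian Selection

**Data.** Fix a transition matrix $P$ on $\mathcal S$ with positive entries and rows that are not all equal. Let $\mathcal K$ be a set of $K\ge2$ positive integers with maximum $\hat k<T$. A lag $k\in\mathcal K$ is drawn uniformly. The first $\hat k$ tokens are independent samples from the stationary distribution, and afterwards $s_n\sim P(s_{n-k},\cdot)$. With $\ell=\log P$ entrywise, the posterior is
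$$
w_k=\frac{e^{L_k}}{\sum_{k'\in\mathcal K}e^{L_{k'}}},\qquad L_k=\sum_{n=\hat k+1}^T\ell(s_{n-k},s_n).
$$

**Task.** Under lag $k$, the parent of the next token is at the *candidate position* $j_k=T-k+1$. The optimal predictor is the Bayesian model average $\sum_kw_kP(s_{j_k},\cdot)$.

> For $0<\varepsilon\le1$, a two-layer transformer is an **$\varepsilon$-Bayesian selective head** if
> $$|\log\mathcal A^{\rm sel}_{j_k}-\log w_k|\le\varepsilon\qquad\text{for all }s\in\mathcal S^T,\ k\in\mathcal K .$$

With $P^\top$ applied to the copied token, such a model outputs a distribution that is entrywise at least $e^{-\varepsilon}$ times the Bayesian model average. Its excess Kullback–Leibler risk is therefore at most $\varepsilon$. The definition also implies
$$
|(z_{j_k}-z_{j_{k'}})-(L_k-L_{k'})|\le2\varepsilon. \tag{1}
$$
A first-layer head cannot meet this definition for small $\varepsilon$. The ratio of its weights on two candidates does not depend on $s_{T-\hat k}$, whereas the posterior odds of $\hat k$ do.

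**Interaction rank.** Fix a token $o$ and set
$$
\psi(\sigma,\tau)=\ell(\sigma,\tau)-\ell(\sigma,o)-\ell(o,\tau)+\ell(o,o),\qquad r=\operatorname{rank}\psi,\qquad\gamma=\max|\psi|.
$$
Then $1\le r\le|\mathcal S|-1$, with $r=|\mathcal S|-1$ for generic $P$. Factoring $\psi$ gives
$$
\ell(\sigma,\tau)=\sum_{\rho=1}^rf_\rho(\sigma)g_\rho(\tau)+f_0(\sigma)+g_0(\tau).
$$
Adding constants to $f_\rho$ and $g_\rho$ only changes $f_0$ and $g_0$, and a constant added to $f_0$ can be taken from $g_0$. We may thus assume that $f_0,\dots,f_r,g_1,\dots,g_r$ are all at least $1$. We call these functions the *features*. Up to a term independent of $k$,
$$
L_k=\sum_{\rho=1}^r\sum_{n=\hat k+1}^Tf_\rho(s_{n-k})g_\rho(s_n)+E_k,\qquad E_k=\sum_{n=\hat k+1}^Tf_0(s_{n-k}). \tag{2}
$$
Throughout, $c$ and $C$ are positive constants that depend only on $P$ and may change between occurrences.

## 5 How Many Heads Does Selection in Two Layers Take?

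**Proposition 1.** *For every lag set, every $T>\hat k$ and every $\varepsilon\in(0,1]$, there is an $\varepsilon$-Bayesian selective head with $H=rK+1$ and weights at most $(T/\varepsilon)^C$. If $K\ge5$ and $1\notin\mathcal K$, then $H=r(K-1)$ suffices.*

**Proposition 2.** *Let $\mathcal K=\{\hat k-K+1,\dots,\hat k\}$ and $T\ge2\hat k$. Consider a $1$-Bayesian selective head with weights at most $W$, and put $\Lambda=\log(KW)$. Then*
$$H\ge c\min\Big\{K,\sqrt{\hat k/\Lambda}\Big\}.$$
*If moreover $\hat k\ge CK^3\Lambda$, then $H\ge r(K-1)$.*

For $K\ge5$ contiguous lags, the least number of heads is therefore **exactly $r(K-1)$** under any weight budget with
$$(T/\varepsilon)^C\le W\le K^{-1}\exp(c\hat k/K^3).$$
In this range, matching the posterior within a factor $e$ takes as many heads as matching it within $e^\varepsilon$.

### 5.1 Proof of Proposition 1: Construction for Any Set of Lags

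**First layer: storing the sequence.** Each position places almost all of its attention on itself, so that it acts as an attention sink (Xiao et al., 2024). The small remaining weights record the past.

**Lemma 1.** *Let $J\subseteq\{1,\dots,T\}$. For each $j\in J$, choose a feature $F_j$, and choose integers $0\le c_{jm}\le T^C$ for the positions $m<j$ outside $J$. Define*
$$
\mu_j=\sum_{m<j,\ m\notin J}c_{jm}F_j(s_m)(e_m-e_j)\quad(j\in J),\qquad\mu_j=0\quad(j\notin J).
$$
*For every $\eta\in(0,1)$ there is a head, with weights at most $C\log(T/\eta)$, such that $\|\eta^{-1}(\mathcal A_j-e_j)-\mu_j\|_1\le\eta T^C$ for all $j$ and all inputs.*

*Proof.* Put $F_j\equiv1$ for $j\notin J$, and $c_{jm}=0$ wherever it was not defined. Use the scores
$$
B_{jm}+\log F_j(s_m)-\log F_m(s_j),\qquad
B_{jm}=\begin{cases}0&m=j,\\ \log(\eta c_{jm})&c_{jm}>0,\\ 2\log\eta&\text{otherwise.}\end{cases}
$$
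The score at $m=j$ is zero. If $c_{jm}>0$, then $m\notin J$ and the last term vanishes. The exponentiated scores in row $j$ therefore form the vector $e_j+\eta x+\eta^2x'$. Here $x=\sum_mc_{jm}F_j(s_m)e_m$, $x'\ge0$, and both have $\ell_1$-norm at most $T^C$. Normalizing gives
$$
\frac{\mathcal A_j-e_j}{\eta}=\frac{\mu_j+\eta(x'-\|x'\|_1e_j)}{1+\eta\|x\|_1+\eta^2\|x'\|_1},
$$
which proves the bound. ∎

Call the concatenation of $h^{(0)}_j$ and the vectors $\mu_j$ of all heads the *ideal embedding* at $j$.

**Lemma 2.** *Take at most $T^C$ heads from Lemma 1. Suppose that a bilinear form in the ideal embeddings at $T$ and $j$ has coefficients of magnitude at most $T^C$, and that at $j=j_k$ it equals $L_k$ plus a term independent of $k$. Then these heads yield an $\varepsilon$-Bayesian selective head with weights at most $(T/\varepsilon)^C$.*

*Proof.* Replace each $\mu_j$ by $\eta^{-1}(\mathcal A_j-e_j)$, which is linear in $h^{(1)}_j$. For $\eta=\varepsilon T^{-C}$ with $C$ large, every score changes by at most $\varepsilon/4$. The softmax restricted to the candidates is then within a factor $e^{\varepsilon/2}$ of $w$.

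All scores have magnitude at most $T^C$. Subtracting a positional bias $(T/\varepsilon)^C$ from the other positions leaves the candidates a total mass of at least $e^{-\varepsilon/2}$. ∎

We use two groups of heads, all with $c_{jm}=1$.

- *Query heads.* For each $F\in\{f_0,g_1,\dots,g_r\}$, take $J=\{T\}$ and $F_T=F$. Then $\mu_T[n]=F(s_n)$ for $n<T$, and $F(s_T)$ is linear in $h_T^{(0)}$.
- *Key heads.* For each $k\ne\hat k$ and $1\le\rho\le r$, take $J=\{j_k\}$ and $F_{j_k}=f_\rho$. The vector $\mu_j^{(k,\rho)}$ vanishes at all other candidates, and $\mu^{(k,\rho)}_{j_k}[m]=f_\rho(s_m)$ for $m<j_k$.

**Second layer: summation and selection.** Let $\bar g_\rho(n)=g_\rho(s_n)$ if $\hat k<n\le T$, and $\bar g_\rho(n)=0$ otherwise. These numbers and the $E_k$ are linear in the ideal embedding at $T$. Hence
$$
\sum_{k\ne\hat k}\sum_{\rho=1}^r\sum_{m<j_k}\mu_j^{(k,\rho)}[m]\,\big(\bar g_\rho(m+k)-\bar g_\rho(m+\hat k)\big)+\sum_{k\in\mathcal K}e_j[j_k]\,E_k
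$$
is a bilinear form as in Lemma 2. Note that $m<j_k$ is equivalent to $m+k\le T$. At $j=j_k$, the form therefore equals the right side of (2) minus $\sum_{\rho,n}f_\rho(s_{n-\hat k})g_\rho(s_n)$. This also holds for $k=\hat k$, and the subtracted term does not depend on $k$. We have used $r(K-1)+r+1=rK+1$ heads.

**Removing the query heads.** Suppose that $K\ge5$ and $1\notin\mathcal K$, so that $T$ is not a candidate. Choose two disjoint pairs of lags other than $\hat k$. Each pair owns $2r\ge r+1$ key heads. In $r+1$ heads of each pair, add $T$ to $J$, and let $F_T$ run through $f_0,g_1,\dots,g_r$.

The ideal embeddings of the candidates do not change. A head with $J=\{j_k,T\}$ now stores $F_T(s_n)$ in row $T$ for all $n<T$ except $n=j_k$. Each feature is stored twice with different exceptions, so all its values are available. The query heads can be deleted. ∎

### 5.2 Proof of Proposition 2: Lower Bound for Contiguous Lags

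We vary $N$ tokens before the candidates, and the tokens that they would generate after the candidates. The log-odds of $\kappa+1$ lags then span about $r\kappa N$ dimensions, whereas the keys provide about $HN$. Precisely, for all integers $1\le\kappa\le K-1$ and $N\ge1$ with $(N+1)(\kappa+1)\le\hat k$, we prove
$$
r\kappa\le H\Big(1+\frac{C\kappa\Lambda}{N}\Big). \tag{3}
$$
We may assume $H\le r\kappa$.

**Hard inputs.** Consider the lags $k_t=\hat k-t$ for $0\le t\le\kappa$, with candidates $j(t)=T-\hat k+1+t$. For $0\le i<N$ and $1\le t\le\kappa$, set
$$
m_i=T-\hat k-i(\kappa+1),\qquad n_{it}=m_i+k_t=T-i(\kappa+1)-t .
$$
These positions are distinct and satisfy
$$
\kappa+1<m_i<j(0)<j(\kappa)<n_{it}<T.
$$
Place a token $x_i$ at $m_i$, a token $y_{it}$ at $n_{it}$, and $o$ everywhere else.

Write $\ell(\sigma,\tau)=\psi(\sigma,\tau)+[\ell(\sigma,o)-\ell(o,o)]+\ell(o,\tau)$. The parents appearing in $L_{k_t}$ occupy positions $t+1,\dots,j(t)-1$. This range contains every $m_i$ and no $n_{it'}$, so the last two terms contribute equally to all $L_{k_t}$. Since $\psi$ vanishes when either argument is $o$, and position $m_i+k_0$ holds $o$,
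$$
G_y(x,t):=L_{k_t}-L_{k_0}=\sum_{i}\psi(x_i,y_{it}). \tag{4}
$$

By causality, the key difference $d_t(x)=h^{(1)}_{j(t)}-h^{(1)}_{j(0)}$ does not depend on $y$. Write $q(x,y)=h_T^{(1)}$. By (1),
$$
|q(x,y)^\top Md_t(x)-G_y(x,t)|\le2 .
$$

**Freezing the normalizers.** Separate the positions $m_i$ from the other positions in each head at row $T$. This gives
$$
q(x,y)=q_0+\sum_{h=1}^H\frac{U_h(x)+U_h'(y)}{Z_h(x)+Z_h'(y)}, \tag{5}
$$
where $q_0$ is the constant input block, $U_h$ and $U_h'$ are supported on the block of head $h$, and $Z_h,Z_h'>0$.

First-layer scores lie in $[-4W,4W]$, so $\log Z_h(x)$ ranges over an interval of length $8W$. Cut this interval into pieces of length $\delta=1/(16(H+1)^2W)$. By the pigeonhole principle, there is a set $\Omega\subseteq\mathcal S^N$ of density at least $e^{-CH\Lambda}$ on which every $\log Z_h$ varies by at most $\delta$.

Fix $x^\star\in\Omega$, and let $\tilde q(x,y)$ be (5) with each $Z_h(x)$ replaced by $Z_h(x^\star)$. Every block of $h^{(1)}_j$ has $\ell_1$-norm $2$. For $x\in\Omega$ this gives $\|\tilde q-q\|_1\le4H\delta$ and $\|d_t(x)\|_1\le4(H+1)$. Hence $\tilde G_y(x,t)=\tilde q(x,y)^\top Md_t(x)$ satisfies
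$$
|\tilde G_y(x,t)-G_y(x,t)|\le3\qquad(x\in\Omega). \tag{6}
$$

**The scores span few dimensions.** Let $V$ be spanned by the $\kappa+1$ input blocks $h^{(0)}_{j(t)}$ and by the following vectors in the block of each head:

- for each $t$, the unnormalized contribution to row $j(t)$ of all positions other than the $m_i$;
- the $|\mathcal S|$ token coordinates;
- the $N$ positional coordinates $m_i$.

None of these vectors depends on $x$ or $y$, and every $d_t(x)$ lies in $V$. By (5), $\tilde G_y$ is a linear functional of $d_t(x)$ plus a linear combination of the $H$ fixed functions $U_h(x)^\top Md_t(x)$. Only the functional and the coefficients depend on $y$. So all the $\tilde G_y$ lie in one linear space $\mathcal L$ of functions on $\Omega\times\{1,\dots,\kappa\}$, with
$$
\dim\mathcal L\le\dim V+H\le HN+CH\kappa. \tag{7}
$$

**The log-odds span many dimensions.** Factor $\psi(\sigma,\tau)=\langle\varphi(\sigma),\chi(\tau)\rangle$ in $\mathbb R^r$. The values of $\varphi$ span $\mathbb R^r$ and include $\varphi(o)=0$, and the same holds for $\chi$. Under a uniform token, both therefore have covariance at least $c_0I$ for some $c_0>0$. Put
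$$
\xi(x)=(\varphi(x_i))_i\in\mathbb R^{rN},\qquad\upsilon_t(y)=(\chi(y_{it}))_i\in\mathbb R^{rN},\qquad\Sigma=\mathbb E_{x\in\Omega}\,\xi(x)\xi(x)^\top,
$$
so that $G_y(x,t)=\langle\xi(x),\upsilon_t(y)\rangle$. Let $d$ be the number of eigenvalues of $\Sigma$ below $c_0/8$. We claim that
$$
d\le CH\Lambda. \tag{8}
$$

We use the following standard form of the convex distance inequality (Talagrand, 1995). Suppose that $\xi$ has independent blocks, each ranging in a set of diameter at most $b_0$. If $F$ is convex and $1$-Lipschitz, then
$$\Pr(|F(\xi)-\operatorname{med}F|\ge u)\le4e^{-u^2/(4b_0^2)}.$$

Let $\Pi$ project onto the $d$ eigenvectors in question, and take $F(\xi)=\|\Pi\xi\|_2$. By Markov's inequality, $F\le\frac12\sqrt{c_0d}$ on at least half of $\Omega$. For uniform $x\in\mathcal S^N$, on the other hand, $\mathbb EF^2\ge c_0d$. Integrating the tail bound gives $\mathbb E(F-\operatorname{med}F)^2\le16b_0^2$, so $\operatorname{med}F\ge\sqrt{c_0d}-4b_0$. Thus either $\sqrt{c_0d}<16b_0$, or
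$$
\tfrac12e^{-CH\Lambda}\le\Pr\big(F\le\tfrac12\sqrt{c_0d}\big)\le4e^{-c_0d/(64b_0^2)} .
$$
Both cases give (8).

**Comparing the two.** Equip functions on $\Omega\times\{1,\dots,\kappa\}$ with the norm $\|G\|^2=\sum_t\mathbb E_{x\in\Omega}G(x,t)^2$. Let $\Xi$ send $\upsilon\in\mathbb R^{rN\kappa}$ to the function $\langle\xi(x),\upsilon_t\rangle$. Then $\Xi^*\Xi=I_\kappa\otimes\Sigma$, so $\kappa(rN-d)$ squared singular values of $\Xi$ are at least $c_0/8$.

For uniform $y$ we have $\mathbb E\,\upsilon\upsilon^\top\succeq c_0I$. Let $\Pi_{\mathcal L}$ be the orthogonal projection onto $\mathcal L$. By (6) and the Eckart–Young theorem,
$$
9\kappa\ \ge\ \mathbb E_y\operatorname{dist}(G_y,\mathcal L)^2\ \ge\ c_0\|\Xi-\Pi_{\mathcal L}\Xi\|_F^2\ \ge\ \frac{c_0^2}{8}\big(\kappa(rN-d)-\dim\mathcal L\big).
$$
With (7) and (8), this gives $r\kappa N\le HN+CH\kappa\Lambda$, which is (3).

**Choice of parameters.** For the first claim, take
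$$\kappa=\min\Big\{K-1,\Big\lfloor\sqrt{\hat k/(6\Lambda)}\Big\rfloor\Big\},\qquad N=\lceil\kappa\Lambda\rceil.$$
If $\kappa=0$, the claim follows from $H\ge1$. Otherwise $(N+1)(\kappa+1)\le6\kappa^2\Lambda\le\hat k$, and (3) gives $H\ge c\kappa$.

For the second claim, take $\kappa=K-1$ and $N=\lfloor\hat k/K\rfloor-1$. If $H\le r\kappa-1$, then (3) gives $1\le Cr\kappa^2\Lambda/N$. This fails once $\hat k$ exceeds a large constant times $K^3\Lambda$. ∎

### 5.3 Generalizations and Special Cases

**Arbitrary weights.** The factor $K-1$ needs no bound on the weights.

**Proposition 3.** *Let $\mathcal K$ be contiguous, $T\ge2\hat k$, $\hat k\ge CK^4\log K$ and $\varepsilon<\gamma/4$. Every $\varepsilon$-Bayesian selective head has $H\ge K-1$. The same holds if one only requires $|\mathcal A^{\rm sel}_{j_k}-w_k|\le c/K$ for all inputs and lags.*

A binary alphabet has $r=1$. For $K\ge5$, Propositions 1 and 3 then give the exact count over all real weights.

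**Fewer heads than lags.** The hard inputs use many tokens that follow the candidates. Without such tokens, the linear lower bound is false.

**Proposition 4.** *Let $\mathcal K$ be any lag set, $T\ge2\hat k$ and $\varepsilon\in(0,1]$. The following hold with weights at most $(T/\varepsilon)^C$ and absolute implied constants.*

*(a) There is an $\varepsilon$-Bayesian selective head with $H=O(r\hat k^{0.96})$.*

*(b) If $w$ is replaced by the posterior given $s_1,\dots,s_{T-\hat k}$, then $H=O(rK^{0.96})$ suffices.*

Part (a) shows that moving a window of lags far from the current token raises its cost by a power of $K$. In part (b), the selector identifies the lag as well as the Bayes rule does from $\hat k$ fewer tokens, up to $\varepsilon$. For comparison, the general recipe of D'Angelo et al. (2025) for non-contiguous lags uses three layers and $\hat k-\min\mathcal K+1$ heads in the second.

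## 6 Discussion

**Trained two-layer models.** The unsuccessful two-layer experiments of D'Angelo et al. (2025) used five tokens, lags $\{1,2,3\}$ and at most three heads per layer. Proposition 1 solves that task with at most $13$ first-layer heads. It is therefore compatible with those experiments, but it shows that depth alone does not explain them. We do not address whether training finds our weights.

**Scope.** Like the source construction, ours are stated for the last position of a context of given length. The lower bounds concern selective heads, whose attention carries the posterior, and they are worst-case over inputs. They do not exclude two-layer models that predict well by another mechanism.

**Short lags.** For $\mathcal K=\{1,\dots,K\}$, the exponent lies between $1/2$ and $0.96$, and we have not determined it. Appendix B converts any linear Sum-Index protocol of cost $R$ with polynomially bounded integer coefficients into $O(rR\log K)$ heads. A lower bound with exponent above $1/2$ would thus take such protocols past the classical square-root bound.

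## 7 Conclusion

Bayesian lag selection is possible with two attention layers, the least depth at which a selective head can exist. For distant contiguous lags it takes exactly $r(K-1)$ heads. Each head gives the keys one coordinate per past position, while the tokens hidden from the keys by the causal mask demand $r(K-1)$ such coordinates.

---

**Organization of the Appendix.** Appendix A proves Proposition 3. Appendix B proves Proposition 4 from a lookup lemma, whose proof is in Appendix C.

## A Lower Bound for Arbitrary Weights

We use the theorem of Warren (1968): $N\ge p$ real polynomials of degree at most $D$ in $p$ variables realize at most $(4eDN/p)^p$ sign patterns in $\{\pm1\}^N$.

Suppose that $H\le K-2$. Take the inputs of Section 5.2 with $\kappa=K-1$ and $N=\lfloor\hat k/K\rfloor-1$. Choose $\sigma,\tau$ with $|\psi(\sigma,\tau)|=\gamma$. Let $x^i$ have $\sigma$ in coordinate $i$ and $o$ elsewhere, and restrict $y$ to $\{o,\tau\}^{N\times\kappa}$. By (4),
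$$
G_y(x^i,t)=\psi(\sigma,\tau)\,\mathbf 1[y_{it}=\tau].
$$
On these inputs every $w_k$ is at least $e^{-\gamma}/K$. The additive hypothesis therefore implies the multiplicative one on them, and we use no other inputs.

**Eliminating the positional coordinates.** Let $V_0$ be spanned by the $K$ input blocks of the candidates and by the following vectors for each head: its $K$ outputs at the candidates on the all-$o$ input, and its token coordinates $o$ and $\sigma$. Then $\dim V_0\le2K^2$.

Changing the token at $m_i$ alters one term of each numerator and rescales each block. Modulo $V_0$, the vectors $d_1(x^i),\dots,d_\kappa(x^i)$ thus lie in the span of the $H$ positional coordinates $m_i$, one from each head. Since $H<\kappa$, there are numbers $\lambda_{it}$ with
$$
\sum_t|\lambda_{it}|=1,\qquad v_i:=\sum_t\lambda_{it}d_t(x^i)\in V_0 .
$$

**All sign patterns occur.** By (1), $q(x^i,y)^\top Mv_i$ is within $2\varepsilon<\gamma/2$ of $\psi(\sigma,\tau)\sum_t\lambda_{it}\mathbf 1[y_{it}=\tau]$. Set $y_{it}=\tau$ either exactly where $\lambda_{it}>0$ or exactly where $\lambda_{it}<0$. The two resulting target values differ by $\gamma$. Let $\theta_i$ be their midpoint. The choices for different $i$ are independent, so the $N$ quantities
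$$
q(x^i,y)^\top Mv_i-\theta_i
$$
realize all $2^N$ sign patterns as $y$ varies.

**Few parameters control them.** By (5), these quantities depend on $y$ only through the numbers $Z'_h(y)$ and the projections of $M^\top U'_h(y)$ onto $V_0$. That is at most $p=3K^3$ real parameters. Multiplying the $i$-th quantity by the positive number $\prod_h(Z_h(x^i)+Z'_h(y))$ turns it into a polynomial of degree at most $H$ in those parameters.

By Warren's theorem, either $N<p$ or $2^N\le(4eKN/p)^p$. In both cases $N=O(K^3\log K)$, which contradicts $\hat k\ge CK^4\log K$ for large $C$. ∎

## B Construction with Fewer Heads than Lags

A *linear lookup scheme* of cost $R$ for a finite set $D\subset\mathbb Z$ consists of linear maps $A_u,B_v:\mathbb R^D\to\mathbb R^R$ and vectors $\alpha(u,v),\beta(u,v)\in\mathbb R^R$, for $u,v\in\mathbb Z$, such that
$$
a_{u+v}=\langle\alpha(u,v),A_ua\rangle+\langle\beta(u,v),B_va\rangle\qquad(a\in\mathbb R^D,\ u+v\in D). \tag{9}
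$$
This is a linear protocol for Sum-Index.

**Lemma 3.** *Every $D$ with $|D|\ge2$ has a scheme of cost $R(D)=O(|D|^{0.955})$ whose coefficients are integers of magnitude $|D|^{O(1)}$.*

Use $2r+1$ query heads as in Section 5.1, one for each feature. Every linear combination of feature values is then available on the query side. This handles the term $E_k$ of (2) and its truncation to $n\le T-\hat k$.

Fix $\rho$ and write $f=f_\rho$, $g=g_\rho$. We split $\sum_nf(s_{n-k})g(s_n)$ at $n=T-\hat k$. A signed array $c_{jm}$ is implemented by two heads of Lemma 1, one for its positive part and one for its negative part.

**Early transitions.** Let $\mathcal P=\{(m,n):\hat k<n\le T-\hat k,\ n-m\in\mathcal K\}$. For each pair in $\mathcal P$, apply (9) with $D=\mathcal K$, $u=-m$, $v=n$ and $a=e_k$. The left side is $\mathbf 1[n-m=k]$. Multiplying by $f(s_m)g(s_n)$ and summing over $\mathcal P$ gives
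$$
\begin{aligned}
\sum_{n=\hat k+1}^{T-\hat k}f(s_{n-k})g(s_n)
={}&\sum_{p=1}^R\sum_m(A_{-m}e_k)_p\,f(s_m)\Big[\sum_{n:(m,n)\in\mathcal P}\alpha_p(-m,n)g(s_n)\Big]\\
&+\sum_{p=1}^R\sum_n(B_ne_k)_p\,g(s_n)\Big[\sum_{m:(m,n)\in\mathcal P}\beta_p(-m,n)f(s_m)\Big].
\end{aligned}
$$
The brackets do not depend on $k$ and are available on the query side. All positions involved precede every candidate.

Let $J$ be the set of candidates. For each $p$, Lemma 1 with $c_{j_k,m}=(A_{-m}e_k)_p$ and feature $f$ stores the factor in front of the first bracket in coordinate $m$ of the key. Likewise, $c_{j_k,n}=(B_ne_k)_p$ and feature $g$ store the factor in front of the second. This uses $4R(\mathcal K)$ heads for each $\rho$. Lemma 2, applied to the truncated log-likelihoods, proves part (b).

**Late transitions.** Now let $D=\{T-\hat k+1,\dots,T\}$ and $a_n=g(s_n)$. Applying (9) with $u=m$ and $v=k$ gives
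$$
\sum_{m}f(s_m)a_{m+k}=\sum_{p=1}^R\sum_m\alpha_p(m,k)f(s_m)\,(A_ma)_p+\sum_{p=1}^R\Big(\sum_m\beta_p(m,k)f(s_m)\Big)(B_ka)_p, \tag{10}
$$
where $m$ ranges over $m+k\in D$. In particular $m<j_k$.

Lemma 1 requires the positions being read to lie outside $J$, so we divide the pairs $(k,m)$ into groups. Put $\iota(m)=\max\{m-T+\hat k,0\}$. Since $\iota(m)<\iota(j_k)\le\hat k$, some binary digit equals $1$ in $\iota(j_k)$ and $0$ in $\iota(m)$. Assign $(k,m)$ to the highest such digit $b$. Let $J_b$ be the set of candidates $j$ for which digit $b$ of $\iota(j)$ is $1$. Every pair assigned to $b$ has $j_k\in J_b$ and $m\notin J_b$.

For each $b$ and $p$, take $J=J_b$ and feature $f$. Use two arrays, both supported on the pairs assigned to $b$.

- For $c_{j_k,m}=\alpha_p(m,k)$, the selector multiplies each key coordinate $m\notin J_b$ by $(A_ma)_p$ and ignores the coordinates in $J_b$.
- For $c_{j_k,m}=\beta_p(m,k)$, it multiplies each key coordinate $j_{k'}\in J_b$ by $-(B_{k'}a)_p$ and ignores the others. The only coordinate of $\mu_{j_k}$ in $J_b$ that can be nonzero is $j_k$, where it equals $-\sum_mc_{j_k,m}f(s_m)$.

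Summed over $b$ and $p$, these give the two terms of (10). The inner sum in the second term is computed by the softmax normalization. This uses $4R(D)\lceil\log_2(\hat k+1)\rceil$ heads for each $\rho$. Since $K\le\hat k=|D|$, the total is $O(r\hat k^{0.96})$, and Lemma 2 proves part (a). ∎

## C A Linear Lookup Scheme

We prove Lemma 3. It serves only as a tool: we claim no priority for it and have not optimized its exponent. Splitting a low-degree polynomial between two parties is the method of Babai et al. (2003).

**Most pairs in a cyclic table.** Let $Q=2^l$ and $a\in\mathbb R^{\mathbb Z_Q}$. Identify $u,v\in\mathbb Z_Q$ with their binary digit vectors. Then $a_{u+v}=\Phi(u+v)$, where the sum on the right is digitwise and
$$\Phi(w)=a_{\sum_i2^iw_i\bmod Q}\qquad(w\in\{0,1,2\}^l).$$

Let $\omega_0=1$, $\omega_1(w)=w-1$ and $\omega_2(w)=w(w-1)/2$. Every function $\phi$ on $\{0,1,2\}$ satisfies
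$$
\phi=\phi(1)\,\omega_0+(\phi(1)-\phi(0))\,\omega_1+(\phi(2)-2\phi(1)+\phi(0))\,\omega_2 .
$$
Applying this in each coordinate gives $\Phi(w)=\sum_{d\in\{0,1,2\}^l}c_d\prod_i\omega_{d_i}(w_i)$. Each $c_d$ is an integer linear form in $a$ with coefficients of magnitude at most $4^l$.

Put $\nu(1)=0$, $\nu(0)=1$ and $\nu(2)=2$, so that $\omega_d(w)=0$ whenever $d>\nu(w)$. Let $\Delta=3l/4+\sqrt{2l}$. Call $(u,v)$ *good* if $\sum_i\nu(u_i+v_i)\le\Delta$. For uniform $u$ and $v$, the summands are independent, with mean $3/4$ and variance below $1$. By Chebyshev's inequality, at least half of all pairs are good.

On a good pair, only the terms with $\sum_id_i\le\Delta$ contribute. For bits we have $\omega_1(u_i+v_i)=u_i+v_i-1$ and $\omega_2(u_i+v_i)=u_iv_i$. These terms therefore form a multilinear polynomial of degree at most $\Delta$ in $(u,v)$. Each monomial has degree at most $\Delta/2$ in $u$ or in $v$. Writing $u^I=\prod_{i\in I}u_i$, on good pairs we obtain
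$$
a_{u+v}=\sum_{|I|\le\Delta/2}v^I\,G_I(u)+\sum_{|I|\le\Delta/2}u^I\,G'_I(v),
$$
where $G_I(u)$ and $G'_I(v)$ are integer linear forms in $a$ with coefficients $Q^{O(1)}$. This is (9) on the good pairs. Its cost is
$$\sum_{i\le\Delta/2}\binom li=Q^{h(3/8)+o(1)},$$
where $h$ is the binary entropy and $h(3/8)<0.9545$.

**All pairs.** For shifts $u',v'\in\mathbb Z_Q$, run the scheme on $u+u'$, $v+v'$ and the table $z\mapsto a_{z-u'-v'}$. Draw $2l+1$ independent uniform pairs of shifts. The probability that some $(u,v)$ is good under none of them is at most $Q^22^{-2l-1}<1$. Fix a successful choice and concatenate the schemes. For each $(u,v)$, let $\alpha$ and $\beta$ vanish outside one copy in which the pair is good.

**Arbitrary sets.** Take a power of two $Q\in[8|D|,16|D|)$. For $\theta\in[0,1]$, put $\zeta(u)=\lfloor Q\theta u\rfloor\bmod Q$. Then
$$\zeta(u)+\zeta(v)\in\{\zeta(u+v)-1,\ \zeta(u+v)\}.$$
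Call $\zeta(n)-1$ and $\zeta(n)$ the *cells* of $n\in D$, and call $n$ *isolated* if it shares no cell with another element of $D$.

If $n\ne n'$ share a cell, then $\theta(n-n')$ is within $2/Q$ of an integer. For uniform $\theta$ this has probability $4/Q$, so each $n$ is isolated with probability at least $1/2$. By a union bound, there are $\lfloor\log_2|D|\rfloor+1$ values of $\theta$ such that every element is isolated for at least one of them.

For each of these values, form the cyclic table that holds $a_n$ in both cells of every isolated $n$, and zero elsewhere. Run the cyclic scheme on $\zeta(u)$ and $\zeta(v)$. To recover $a_{u+v}$, use a copy in which $u+v$ is isolated. The total cost is $|D|^{h(3/8)+o(1)}=O(|D|^{0.955})$. ∎
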